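# Universal Representation of Multiset Functions with the Fewest Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabaghi and Wang encode a multiset of $N$ vectors in $\mathbb R^D$ by the power sums of the complex numbers $x_d+\mathrm j\,l(x)$, where $l$ is a continuous *identifier*. This encoder has latent dimension $2DN$. It is injective on the multisets whose distinct elements receive distinct labels. We ask how many identifiers it takes to remove that restriction. To have some identifier label each multiset, exactly $D(N-1)$ are needed. Injectivity is much cheaper. We show that one nonlinear identifier per coordinate makes the encoder injective on all multisets, with the same latent dimension and with identifiers that do not depend on $N$. Thus $D$ fixed planar marginals determine every finite multiset in $\mathbb R^D$, whereas Kolmogorov's superposition theorem gives $D+1$. For $D\ge3$ we prove that $D-1$ continuous planar marginals never suffice. If each identifier is instead shared by all coordinates, then exactly $\lceil D/2\rceil$ identifiers are needed once $N\ge4D$. In particular, no single identifier works in dimension three or more. We extend the bounds to marginals of higher dimension.

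## 1 Introduction

Point clouds, molecules and graph neighborhoods are unordered collections of vectors, and many learning tasks ask for a function of such a collection (Qi et al., 2017; Xu et al., 2019). The standard model is the sum-decomposition $f(X)=\rho(\sum_{x\in X}\phi(x))$ of Zaheer et al. (2017). On a compact domain, a fixed continuous $\phi$ represents every continuous $f$ exactly when the sum is an injective function of $X$. For multisets of $N$ scalars, the first $N$ power sums are injective (Wagstaff et al., 2022). For vectors one can take power sums of each coordinate, but this forgets which coordinates belong to the same element.

Tabaghi and Wang (2023) restore this information by attaching a label $l(x)$ to every coordinate of $x$, as an imaginary part. The coordinates can then be matched by their labels, provided that distinct elements have distinct labels. They call such multisets *identifiable*. For $D\ge2$ no continuous $l$ identifies every multiset. It is therefore natural to use several identifiers and to ask how many are required.

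**Contributions.**

1. In Section 3 we show that exactly $D(N-1)$ continuous identifiers are needed if each multiset of size $N$ must be identifiable by one of them (Theorem 2). The previous bound was $\binom N2(D-1)+1$ (Wang et al., 2024).

2. In Section 4 we prove our main result (Theorem 3). There are analytic identifiers $l_1,\dots,l_D$ such that the images of a finite multiset under the $D$ maps $x_d+\mathrm j\,l_d(x)$ determine it, whatever its size. This gives a continuous sum-decomposition of latent dimension $2DN$ on all of $\mathbb R^D$. For $D\ge3$, no $D-1$ continuous complex-valued maps of any form have this property.

3. If the original encoder is run once for each of several identifiers, the least number of runs is $\lceil D/2\rceil$ for $N\geq4D$ (Theorem 4). Theorem 6 of Tabaghi and Wang (2023) asserts that one run is enough. That statement fails for $D\ge3$, and Theorem 3 recovers its conclusion with a modified encoder.

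4. For maps to $\mathbb R^k$ with $2\le k<D$, we show in Section 5 that the least number of maps lies between $\lfloor 2D/k\rfloor$ and $\lceil 2D/k\rceil$ (Theorem 6).

**More on related work.** Generic constructions give injective encoders of latent dimension about $2DN$ (Dym and Gortler, 2022; Amir et al., 2023), and linear sketches of sorted projections reach $(2N-1)D$ (Dym et al., 2025). Syed et al. (2026) prove lower bounds that allow the encoder to depend on $f$. We make no claim about the least latent dimension of an arbitrary encoder. Our subject is the number of low-dimensional marginals that an encoder must record.

For linear marginals this number grows with $N$. It is at least of order $D\log N$ for scalar projections (Matoušek et al., 2008; Dym et al., 2025; see also Lester and Sørensen, 2026). For nonlinear marginals, the closest earlier results concern Hilbert's thirteenth problem. The $2D+1$ inner functions of Kolmogorov (1957) have marginals that determine every measure on the cube, and grouping them gives $D+1$ planar maps. The superpositions of Sternfeld (1983), which allow general one-dimensional ranges, also have at least $D+1$ terms. Sternfeld (1985) proved that $2D+1$ real inner functions are necessary for representations with continuous outer functions. Theorem 3 uses only $2D$ real functions, and half of them are the coordinates.

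**Organization.** Section 2 reviews the identifier-based encoder. Section 3 counts the identifiers needed for labeling, and Section 4 counts those needed for injectivity. Section 5 gives the general lower bound. The proofs are in the Appendix.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathrm j=\sqrt{-1}$. Throughout, $\mathbb D\subset\mathbb R^D$ is compact with nonempty interior. The space $\mathbb X_{\mathbb D,N}$ of multisets of $N$ elements of $\mathbb D$ carries the matching distance. For a map $g$, we let $g(X)=\{\{g(x):x\in X\}\}$. The unit mass at $x$ is $\delta_x$, and $g_*\mu$ is the pushforward of a signed measure $\mu$.

## 2 Review of the Identifier-based Encoder

**Definition 1.** A *channel of width $k$* is a continuous map to $\mathbb R^k$. It is *complex* if $k=2$. A *collision of size $n$* for channels $g_1,\dots,g_m$ is a pair of distinct multisets $X,X'$ of size $n$ with $g_i(X)=g_i(X')$ for all $i$. The channels are *$N$-separating* if they have no collision of size $N$, and *separating* if they have no collision of any size.

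Adding a common element to $X$ and $X'$ turns a collision into a larger one. Complex channels define the sum encoder

$$\Phi(X)=\Big(\sum_{x\in X}g_i(x)^p\Big)_{i\in[m],\,p\in[N]}\in\mathbb C^{m\times N}.\tag{1}$$

**Fact 1** (Newton's identities; Ćurgus and Mascioni, 2006). The first $N$ power sums define a homeomorphism from $\mathbb X_{\mathbb C,N}$ onto $\mathbb C^N$.

Hence $\Phi$ is injective exactly when the channels are $N$-separating. In that case, compactness and the Tietze theorem write every continuous $f:\mathbb X_{\mathbb D,N}\to\mathbb R$ as $\rho\circ\Phi$ with $\rho$ continuous. If there is a collision $X,X'$, then the distance to $X$ has no such representation.

**Definition 2.** An *identifier* is a continuous real function $l$. A multiset is *$l$-identifiable* if $l$ is injective on its underlying set.

**Theorem 1** (Tabaghi and Wang, 2023). *The encoder (1) with channels $x_d+\mathrm j\,l(x)$, $d\in[D]$, is injective on the $l$-identifiable multisets of size $N$.*

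## 3 Warmup: Labeling Every Multiset

The direct way to extend Theorem 1 is to supply enough identifiers that one of them always applies.

**Theorem 2.** *Let $D,N\ge2$. The least $r$ for which there are identifiers $l_1,\dots,l_r$ such that every $X\in\mathbb X_{\mathbb D,N}$ is $l_i$-identifiable for some $i$ is $r=D(N-1)$. Almost every list of $D(N-1)$ linear identifiers has this property.*

The upper bound is a parameter count in the manner of Dym and Gortler (2022). For the lower bound, two points can defeat $D-1$ identifiers, and each further point can defeat $D$ more. The proof is in Appendix A.

So nonlinearity does not help with labeling, and this route costs a latent dimension of order $D^2N^2$.

## 4 Sum-decomposable Models with One Identifier per Coordinate

A decoder does not need to label all elements at once. It is enough to single out one element at a time.

**Definition 3.** A finite nonempty set $A$ is *locked* for $g_1,\dots,g_m$ if, for every $x\in A$ and every $i$, there is $x'\in A\setminus\{x\}$ with $g_i(x')=g_i(x)$.

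If a nonzero finitely supported signed measure $\mu$ has $g_{i*}\mu=0$ for all $i$, then its support is locked. A collision of size $N$ therefore gives a locked set of at most $2N$ points.

A *random series* on $\mathbb R^E$ is an entire function $h(y)=\sum_\alpha c_\alpha y^\alpha/\alpha!$, where $\alpha$ runs over all multi-indices and the $c_\alpha$ are independent and uniform on $[0,1]$.

**Theorem 3.** *Let $D\ge2$ and write $x=(y,t)\in\mathbb R^{D-1}\times\mathbb R$. Let $h_1,\dots,h_D$ be independent random series on $\mathbb R^{D-1}$, and put*

$$l_d(x)=t+h_d(y)\quad(d<D),\qquad l_D(x)=h_D(y).$$

1. *With probability one, the $D$ channels $x_d+\mathrm j\,l_d(x)$ have no locked set in $\mathbb R^D$. In particular, they are separating.*
2. *If $D\ge3$ and $N\ge4D$, then no $D-1$ complex channels on $\mathbb D$ are $N$-separating.*

The probability refers only to the choice of identifiers. One draw serves every multiset of every size.

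We describe the idea here and give the proof in Appendix B. A set of $n$ points has $Dn$ parameters, and pairing its points in $D$ complex channels imposes $Dn$ equations. So $D$ channels is the borderline case that genericity alone does not settle. Our identifiers make all the equations invariant under translation in $t$, which removes one parameter. This has a price: points on a common vertical line share their random values, so their equations may be dependent. We therefore keep only the lowest point on each line. As in the Newton polygon argument, cancellation forces certain minima to be attained twice. These conditions outnumber the remaining parameters by exactly one.

**Corollary 1.** *Fix identifiers for which the conclusion of Theorem 3(1) holds.*

1. *For every $N$ and every continuous $f:\mathbb X_{\mathbb R^D,N}\to\mathbb R$, there is a continuous $\rho:\mathbb C^{D\times N}\to\mathbb R$ with*
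$$f(X)=\rho\Big(\Big(\sum_{x\in X}\big(x_d+\mathrm j\,l_d(x)\big)^p\Big)_{d\in[D],\,p\in[N]}\Big).$$
2. *Every function $F:\mathbb R^D\to\mathbb R$ has the form $F(x)=\sum_{d=1}^D\chi_d(x_d,l_d(x))$ for some functions $\chi_d:\mathbb R^2\to\mathbb R$, not necessarily continuous.*

**Remark 1.** The encoder can be inverted by elimination. From $\Phi(X)$, recover the $D$ planar multisets. Their real parts define a grid of at most $N^D$ points that contains $X$. Some grid point is singled out by a channel, so its multiplicity in $X$ can be read from that channel. Remove this point, subtract its contribution, and repeat.

### 4.1 Towards Fewer Identifiers

We can trade latent dimension for identifiers by attaching each identifier to every coordinate. Call $l_1,\dots,l_r$ *$N$-complete* if the $rD$ channels $x_d+\mathrm j\,l_i(x)$ are $N$-separating on $\mathbb D$. This means that $r$ runs of the encoder in Theorem 1 are jointly injective.

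**Theorem 4.** *Let $D\ge3$.*

1. *For every $N$ there is an $N$-complete list of $\lceil D/2\rceil$ analytic identifiers.*
2. *If $N\ge4D$, no shorter list of continuous identifiers is $N$-complete.*
3. *There is a list of $\lfloor D/2\rfloor+1$ analytic identifiers that is $N$-complete for all $N$.*

For $D\le2$ the single identifier $l(x)=x_1$ is complete for all $N$, since one of its channels is injective. By Theorem 4 these are the only such dimensions. The proof is in Appendix C. Appendix F gives an explicit collision for the identifier used by Tabaghi and Wang.

## 5 Channels of Arbitrary Width

The lower bounds in Section 4 come from one theorem. We apply it to level sets of continuous maps, so we state it for general compact sets. Let $\dim_2$ denote cohomological dimension with coefficients in $\mathbb F_2$, which we recall in Appendix D. We have $\dim_2\mathbb D=D$.

**Theorem 5.** *Let $K\subset\mathbb R^D$ be compact with $\dim_2K=e$. Let $k,m\ge1$ satisfy $k<e$ and $(m+1)k\le2e$. Then any $m$ channels of width $k$ on $K$ have a collision of size less than $4m$.*

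For $k=1$ this is a finite-set relative of the theorem of Sternfeld (1985). The case $k\ge2$ does not reduce to it, because a joint marginal carries more information than the marginals of its components.

The proof is a nonlinear version of the alternating-sum construction of Matoušek et al. (2008) and Dym et al. (2025). We build families of signed configurations on which more and more marginals are constant. Each step subtracts two members of the current family that agree in several new channels. A Borsuk–Ulam argument shows that a channel of width $k$ costs only $k/2$ dimensions per point.

**Theorem 6.** *Let $2\le k<D$. There are $\lceil2D/k\rceil$ analytic channels of width $k$ that are separating on $\mathbb R^D$. If $N\ge8D/k$, then fewer than $\lfloor2D/k\rfloor$ channels of width $k$ are never $N$-separating on $\mathbb D$.*

## 6 Conclusion

Labeling every multiset takes $D(N-1)$ identifiers. For $D\ge3$ and $N\ge4D$, encoding every multiset takes exactly $\lceil D/2\rceil$ shared identifiers, or exactly $D$ complex channels. The channel bound is attained, for all sizes at once, by giving each coordinate its own identifier.

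Two gaps of one remain. We do not know which value in Theorem 6 is correct when $k$ does not divide $2D$. For even $D\ge4$, we do not know whether one list of $D/2$ continuous identifiers can be complete for all $N$. Our identifiers are random, and we give no quantitative stability bound for the decoder.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- R. Bott. On symmetric products and the Steenrod squares. *Ann. of Math.* 57, 1953.
- G. Bredon. *Sheaf Theory*, 2nd edition. Springer, 1997.
- B. Ćurgus and V. Mascioni. Roots and polynomials as homeomorphic spaces. *Expo. Math.* 24, 2006.
- N. Dym and S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
- N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.
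- E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic* 62, 1993.
- W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.
- V. Ismailov. On the representation by linear superpositions. *J. Approx. Theory* 151, 2008.
- J. Jaworowski. A continuous version of the Borsuk–Ulam theorem. *Proc. AMS* 82, 1981.
- A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- C. G. Lester and R. H. Sørensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
- J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 2008.
- M. Nakaoka. Cohomology theory of a complex with a transformation of prime period and its applications. *J. Inst. Polytech. Osaka City Univ.* 7, 1956.
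- C. Qi, H. Su, K. Mo and L. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. *CVPR*, 2017.
- Y. Sternfeld. Linear superpositions with mappings which lower dimension. *Trans. AMS* 277, 1983.
- Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.
- A. Syed, A. Nambiar and J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- P. Tabaghi and Y. Wang. Universal representation of permutation-invariant functions on vectors and tensors. arXiv:2310.13829, version of October 2023.
- R. Thom. Quelques propriétés globales des variétés différentiables. *Comment. Math. Helv.* 28, 1954.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne and I. Posner. Universal approximation of functions on sets. *JMLR* 23, 2022.
- P. Wang, S. Yang, S. Li, Z. Wang and P. Li. Polynomial width is sufficient for set representation with high-dimensional features. *ICLR*, 2024.
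- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep Sets. *NeurIPS*, 2017.

## A Proof of Theorem 2

**Upper bound.** Let $r=D(N-1)$ and $l_i(x)=a_i^\top x$. Suppose that no $l_i$ is injective on a set of distinct points $x^1,\dots,x^n$, where $2\le n\le N$. After translating and scaling, $x^1=0$ and $\sum_p\|x^p\|^2=1$. Such tuples form a manifold of dimension $D(n-1)-1\le r-1$.

For each $i$ there are indices $p_i\ne q_i$ with $a_i^\top(x^{p_i}-x^{q_i})=0$. For fixed indices, the solutions $(x^1,\dots,x^n,a_1,\dots,a_r)$ form a vector bundle of rank $r(D-1)$ over that manifold. Its dimension is at most $rD-1$, so its projection to $(a_1,\dots,a_r)\in\mathbb R^{rD}$ has measure zero. There are only finitely many choices of $n$ and of the indices.

**Lower bound.** We use the projection theorem of Nöbeling, whose proof is short.

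**Fact 2.** If a compact $K\subset\mathbb R^r$ has covering dimension $D$, then its projection to some $D$ coordinates has nonempty interior.

Otherwise all these projections are nowhere dense. By the Baire theorem, some translate of $K$ then contains no point with $D$ rational coordinates. But the set of points with at most $D-1$ rational coordinates has dimension at most $D-1$ (Hurewicz and Wallman, 1941).

We prove the following by induction on $N\ge2$. *Given $r<D(N-1)$ identifiers on an open ball $B$, there is a set $A\subset B$ with $2\le|A|\le N$ on which none of them is injective.* Repeating elements of $A$ then gives the required multiset.

If $l=(l_1,\dots,l_r)$ is not injective on $B$, two points suffice. By invariance of domain, this covers $N=2$.

Otherwise, apply Fact 2 to the image of a closed ball in $B$. We obtain $I\subset[r]$ with $|I|=D$ such that $l_I(B)$ contains an open box $O$. Choose an open ball $B'\subset B\cap l_I^{-1}(O)$. By induction there is $A'\subset B'$ with $2\le|A'|\le N-1$ on which no $l_i$ with $i\notin I$ is injective.

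Take distinct $x,x'\in A'$ and let $I'=\{i\in I:l_i(x)\ne l_i(x')\}$. There is $v\in O$, different from $l_I(x)$ and $l_I(x')$, with $v_i\in\{l_i(x),l_i(x')\}$ for all $i\in I'$. Indeed, if $|I'|\ge2$, mix the coordinates of the two vectors. If $|I'|\le1$, perturb a coordinate of $l_I(x)$ outside $I'$, which is possible because $D\ge2$.

Choose $z\in B$ with $l_I(z)=v$. Then $z\ne x,x'$, and no identifier is injective on $A'\cup\{z\}$. ∎

## B Proof of Theorem 3

Part 2 is Theorem 5 with $e=D$, $k=2$ and $m=D-1$. For part 1 we use a form of multijet transversality.

**Lemma 1.** *Let $h_1,\dots,h_r$ be independent random series on $\mathbb R^E$. Let $\Omega$ be open in a $u$-dimensional vector space, and let $y^1,\dots,y^n:\Omega\to\mathbb R^E$ be smooth maps whose values at each point are pairwise distinct. Let $L:\mathbb R^{r\times n}\to\mathbb R^v$ be linear and surjective, and let $b:\Omega\to\mathbb R^v$ be smooth. With probability one, the zero set of*

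$$F(\omega)=L\big((h_i(y^p(\omega)))_{i,p}\big)-b(\omega)$$

*is empty or a submanifold of dimension $u-v$. In particular, it is almost surely empty if $u<v$.*

Suppose that $A$ is locked. Let $y^1,\dots,y^n$ be the distinct projections of its points to $\mathbb R^{D-1}$, and put

$$t_p=\min\{t:(y^p,t)\in A\}.$$

Up to the order of its two components, the $d$-th channel is $(\kappa_d(y),\,t+\sigma_d(y))$, where

$$(\kappa_d,\sigma_d)=(y_d,h_d)\quad(d<D),\qquad(\kappa_D,\sigma_D)=(h_D,0).$$

Let $\mathcal P_d$ be the partition of $[n]$ by the value of $\kappa_d(y^p)$.

**Claim 1.** *Every class $C\in\mathcal P_d$ contains indices $p\ne q$ with*

$$t_p+\sigma_d(y^p)=t_q+\sigma_d(y^q).\tag{2}$$

*Proof.* Choose $p\in C$ minimizing $t_p+\sigma_d(y^p)$. Since $A$ is locked, another point $(y^q,t)\in A$ has the same image as $(y^p,t_p)$ in channel $d$. Then $q\in C$, and

$$t_p+\sigma_d(y^p)=t+\sigma_d(y^q)\ge t_q+\sigma_d(y^q)\ge t_p+\sigma_d(y^p).$$

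Hence $t=t_q$. The two points are different, so $q\ne p$. ∎

Choose one such pair in each class of each partition. The number $n$, the partitions and the chosen pairs form a *pattern*. There are countably many patterns, so it suffices to show that a fixed pattern almost surely does not occur. Subtracting a constant from all $t_p$ preserves (2), so we may assume $t_1=0$.

Consider the vector space of tuples $(y^p,t_p)_{p\in[n]}$ such that

- $y^p_d$ is constant on each class of $\mathcal P_d$, for $d<D$;
- $t_p=t_q$ for the chosen pair in each class of $\mathcal P_D$;
- $t_1=0$.

The chosen pairs of $\mathcal P_D$ are disjoint, so this space has dimension

$$u=\sum_{d<D}|\mathcal P_d|+n-|\mathcal P_D|-1.$$

Let $\Omega$ be its open subset on which the $y^p$ are distinct. The remaining conditions are

- $h_d(y^p)-h_d(y^q)=t_q-t_p$ for the chosen pair in each class of $\mathcal P_d$, for $d<D$;
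- $h_D(y^p)$ is constant on each class $C\in\mathcal P_D$, which gives $|C|-1$ equations.

These equations involve linearly independent forms in the values $h_d(y^p)$. Their number is

$$v=\sum_{d<D}|\mathcal P_d|+n-|\mathcal P_D|=u+1.$$

By Lemma 1, they almost surely have no solution in $\Omega$. ∎

### B.1 Proof of Lemma 1

Let $c$ be the array of all coefficients, which ranges over a compact product of intervals. Both $F$ and its derivative in $\omega$ are continuous in $(c,\omega)$. So the pairs $(c,\omega)$ at which $F=0$ and the derivative is not surjective form a $\sigma$-compact set. Its projection $\mathcal B$ to the coefficient space is therefore Borel.

Fix all coefficients of degree at least $n$. Polynomials of degree less than $n$ take arbitrary values at $n$ distinct points. Hence, for each $\omega$, the vector $F(\omega)$ is a surjective affine function of the finitely many remaining coefficients. By the parametric transversality theorem, $0$ is a regular value of $F$ for almost every choice of them. By Fubini's theorem, $\mathcal B$ has probability zero. ∎

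### B.2 Proof of Corollary 1

The encoder $\Phi$ is continuous and injective. If $\Phi(X)$ stays bounded, then by Fact 1 so do the numbers $x_d+\mathrm j\,l_d(x)$ for $x\in X$, and hence so does $X$. Thus $\Phi$ is proper, and it is a homeomorphism onto a closed subset of $\mathbb C^{D\times N}$. The Tietze theorem extends $f\circ\Phi^{-1}$ to the required $\rho$.

Part 2 is the duality argument of Ismailov (2008). Since there is no locked set, the linear map $\mu\mapsto(g_{d*}\mu)_d$ is injective on finitely supported signed measures. Its algebraic dual, $(\chi_d)_d\mapsto\sum_d\chi_d\circ g_d$, is therefore surjective. ∎

## C Proof of Theorem 4

**Part 2.** Let $r<D/2$. By Fact 3(b) below, some common level set $K\subset\mathbb D$ of $l_1,\dots,l_r$ has $e=\dim_2K\ge D-r$. Then $2e\ge D+1$ and $e\ge2$. Apply Theorem 5 to the $D$ coordinate functions on $K$. It gives distinct multisets in $K$, of size less than $4D$, with the same coordinate marginals. All identifiers are constant on $K$, so these multisets collide in every channel $x_d+\mathrm j\,l_i(x)$.

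**Parts 1 and 3.** Let $l_1,\dots,l_r$ be independent random series on $\mathbb R^D$. Write $\nu(g,A)$ for the number of distinct values of $g$ on a finite set $A$, and put

$$\Delta(A)=\sum_{d=1}^D\nu(x_d,A)+\sum_{i=1}^r\nu(l_i,A)-r|A|.$$

This counts parameters minus equations, like the predimension of Hrushovski (1993).

**Lemma 2.** *With probability one, the following hold.*

*(a) $\Delta(A)\ge0$ for every finite $A$.*

*(b) For every $n_0$ there is a ball $B$ such that $\Delta(A)\ge D$ whenever $A\subset B$ and $1\le|A|\le n_0$.*

For part 1, take $r=\lceil D/2\rceil$ and $n_0=2N$. For part 3, take $r=\lfloor D/2\rfloor+1$ and $n_0=2r$. Put $\eta=r-D/2$. In both cases $r<D$ and $\eta\ge0$, and in part 3 we have $\eta\ge1/2$.

A map $x\mapsto x_0+\lambda x$ with $\lambda>0$ sends $\mathbb D$ into $B$ and preserves equalities between coordinates of points. After composing the identifiers with it, we may work in $B$.

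Suppose that $A\subset B$ is locked for the channels $(x_d,l_i)$, with $|A|\le n_0$ in part 1. Call the nonempty fibers of $(l_1,\dots,l_r)$ in $A$ *blocks*, and let $q$ be their number. Blocks of size greater than $n_0$ occur only in part 3.

**Step 1: values of the identifiers.** Suppose that a block $S$ of size $s$ is a whole fiber of some $l_i$ in $A$. Since $A$ is locked, each value of each coordinate on $S$ is then taken at least twice in $S$. So

$$\Delta(S)\le Ds/2+r-rs=r-\eta s.$$

If $s\le n_0$, this contradicts Lemma 2(b), because $r<D$. If $s>n_0$, the right side is negative, contradicting Lemma 2(a). Hence each fiber of $l_i$ contains at least two blocks, and $\nu(l_i,A)\le q/2$.

**Step 2: values of the coordinates.** A *class* is an index $d$ together with a nonempty fiber of $x_d$ in $A$. The sizes of the classes add up to $D|A|$, and each class has at least two points. A class that meets two blocks has at least four points. Indeed, some $l_i$ takes two values on it, and each is taken there at least twice because $A$ is locked.

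Let $c_S$ be the number of classes contained in the block $S$. Then

$$\sum_d\nu(x_d,A)\le\sum_Sc_S+\frac14\Big(D|A|-2\sum_Sc_S\Big).$$

With Step 1, this gives

$$\Delta(A)\le\sum_Sw_S,\qquad w_S=\frac{D|S|}4+\frac{c_S}2+\frac r2-r|S|.\tag{3}$$

**Step 3: the contribution of a block.** Let $s=|S|$. Each class contained in $S$ has at least two points, so $\sum_d\nu(x_d,S)\le Ds-c_S$.

If $s\le n_0$, Lemma 2(b) gives $D\le Ds-c_S+r-rs$, that is, $c_S\le(D-r)(s-1)$. Substituting in (3),

$$w_S\le-\eta\,(3s/2-1).$$

If $s>n_0$, we use $c_S\le Ds/2$ and obtain $w_S\le r/2-\eta s<0$.

In part 1 we conclude that $\Delta(A)\le0$, contradicting Lemma 2(b). In part 3 we conclude that $\Delta(A)<0$, contradicting Lemma 2(a). ∎

### C.1 Proof of Lemma 2

Fix $n$ and partitions $\mathcal P_1,\dots,\mathcal P_D,\mathcal Q_1,\dots,\mathcal Q_r$ of $[n]$. Let $M$ be the set of $n$-tuples of distinct points on which $x_d$ is constant along each class of $\mathcal P_d$, and $l_i$ is constant along each class of $\mathcal Q_i$. By Lemma 1, almost surely every such $M$ is empty or a manifold of dimension

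$$\sum_d|\mathcal P_d|-\sum_i(n-|\mathcal Q_i|).$$

For the partitions induced by an enumerated set $A$, the set $M$ is nonempty and this number is $\Delta(A)$. This proves (a).

Each $M$ is semianalytic, and the closure of a semianalytic set is semianalytic of the same dimension (Łojasiewicz, 1965). So if $\dim M<D$, the closed set $\{x:(x,\dots,x)\in\overline M\}$ has empty interior in $\mathbb R^D$. There are finitely many such $M$ with $n\le n_0$. Choose a point outside all the corresponding closed sets. A small ball $B$ around it satisfies $B^n\cap M=\emptyset$ for all these $M$. This proves (b). ∎

## D Proof of Theorem 5

All spaces here are locally compact, separable and metrizable. Cohomology is sheaf cohomology with coefficients in $\mathbb F_2$. The number $\dim_2Z$ is the largest $q$ such that $H^q_c(U)\ne0$ for some open $U\subset Z$.

**Fact 3** (Bredon, 1997, Sections II.16 and IV.7; Hurewicz and Wallman, 1941).

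(a) If $Z$ is a countable union of locally closed subsets $Z_i$, then $\dim_2Z=\sup_i\dim_2Z_i$.

(b) A continuous map $f:Z\to Y$ of compact spaces satisfies $\dim_2Z\le\dim_2Y+\sup_y\dim_2f^{-1}(y)$.

(c) A compact $Z\subset\mathbb R^q$ has $\dim_2Z\le q$, with equality exactly when its interior is nonempty.

**Definition 4.** A *family of size $n\geq 1$ in $B$* consists of signs $\epsilon_1,\dots,\epsilon_n\in\{\pm1\}$ and a nonempty compact set $Z\subset B^n$ whose projections $Z_1,\dots,Z_n\subset B$ are pairwise disjoint. For $z\in Z$, put $\mu_z=\sum_p\epsilon_p\delta_{z_p}$. The family *fixes* a channel $g$ if $g_*\mu_z$ does not depend on $z$. Its *slope* is $\dim_2Z/n$.

Since the projections are disjoint, $z\mapsto\mu_z$ is injective. Let the channels be $g_1,\dots,g_m$, and call the nonempty fibers of $(g_1,\dots,g_{m-1})$ in $K$ *sheets*. We use four lemmas.

**Lemma 3 (Double points).** *Let $Z$ be compact with $\dim_2Z=d<\infty$, and let $G:Z\to\mathbb R^w$ be continuous, where $1\le w<d$. Then*

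$$W=\{(z,z'):z\ne z',\ G(z)=G(z')\}$$

*satisfies $\dim_2W\ge2d-w$.*

**Lemma 4 (Doubling).** *Suppose that a family in $B$ of size at most $n_0$ and slope at least $s$ fixes a set $I$ of channels. Let $J$ be a nonempty set of channels of total width $w<s$. Then some family in $B$ of size at most $2n_0$ and slope at least $s-w/2$ fixes $I\cup J$.*

**Lemma 5 (Thin sheets).** *If $k<e$ and there is no collision of size at most two, then there is a compact $B\subset K$ with $\dim_2B=e$ such that $g_m(F\cap B)$ has empty interior for every sheet $F$.*

**Lemma 6 (The last channel).** *Let $B$ be as in Lemma 5. If a family in $B$ of size $n$ and slope at least $k$ fixes $g_1,\dots,g_{m-1}$, then there is a collision of size at most $2n$.*

Suppose that there is no collision of size less than $4m$, and take $B$ from Lemma 5. We maintain a family in $B$ that fixes $g_1,\dots,g_{m-q}$ and has slope at least $(q+1)k/2$. For $q=m$, take $Z=B$. It has size one and slope $e\ge(m+1)k/2$.

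If $q\ge2$, apply Lemma 4 to the next $\lfloor q/2\rfloor$ channels. Their total width is less than $(q+1)k/2$. The new family has slope at least $(\lceil q/2\rceil+1)k/2$, so $q$ is replaced by $\lceil q/2\rceil$.

After $\lceil\log_2m\rceil$ steps we have $q=1$, slope at least $k$, and size $n\le2^{\lceil\log_2m\rceil}<2m$. Lemma 6 gives a collision of size less than $4m$, a contradiction. ∎

### D.1 Proof of Lemma 3

For manifolds, this is a parametrized Borsuk–Ulam theorem in the sense of Jaworowski (1981). For general spaces we use a class from the cohomology of symmetric squares (Bott, 1953; Nakaoka, 1956), and we prove the property that we need.

Let $S(Y)$ be the quotient of $Y\times Y$ by the swap. It contains the diagonal $Y$ as a closed subset. Put $Q(Y)=S(Y)\setminus Y$, and let $u\in H^1(Q(Y))$ be the class of the double cover by ordered pairs. With the connecting map $\partial:H^d_c(Y)\to H^{d+1}_c(Q(Y))$, define

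$$\Theta(\alpha)=u^{d-1}\,\partial\alpha\in H^{2d}_c(Q(Y)).$$

The operation $\Theta$ commutes with extension by zero from open subsets. For compact $Y$ we have $H_c^*(Q(Y))=H^*(S(Y),Y)$, and $\Theta$ also commutes with pullback along maps $f:Y\to Y'$ of compact spaces. To see this, let $Q_f\subset Q(Y)$ be the open set of pairs with distinct images. The map $Q_f\to Q(Y')$ is proper and respects the double covers. Pullback along $f$ is pullback along this map followed by extension by zero.

**Claim 2.** *If $\alpha\ne0$, then $\Theta(\alpha)\ne0$.*

*Proof.* We enlarge the class of spaces step by step.

*Euclidean space.* The space $S(\mathbb R^d)$ is the product of $\mathbb R^d$ with the open cone over $\mathbb{RP}^{d-1}$. Thus $Q(\mathbb R^d)=\mathbb R^d\times(0,\infty)\times\mathbb{RP}^{d-1}$. The class $\partial\alpha$ is the generator in degree $d+1$, so $\Theta(\alpha)$ is the top class.

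*Closed connected $d$-manifolds.* Here $\alpha$ is extended by zero from a chart. So $\Theta(\alpha)$ is the extension of the top class of a connected open subset of the $2d$-manifold $Q(Y)$, and it is nonzero.

*Finite polyhedra.* Every mod 2 homology class is represented by a map from a closed manifold (Thom, 1954). So $\alpha$ has a nonzero pullback to some closed connected $d$-manifold, and the previous case applies.

*Compact spaces.* Write $Y$ as an inverse limit of finite polyhedra $Y_i$. Then $(S(Y),Y)$ is the inverse limit of the pairs $(S(Y_i),Y_i)$. By continuity of Čech cohomology, $\alpha$ comes from compatible nonzero classes $\alpha_i$ for large $i$. The classes $\Theta(\alpha_i)$ are compatible and all nonzero. Hence their image $\Theta(\alpha)$ in the direct limit is nonzero.

*General $Y$.* Extend $\alpha$ by zero to the one-point compactification, where it remains nonzero. ∎

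Now choose an open $U\subset Z$ and a nonzero $\alpha\in H^d_c(U)$. Let $V\subset Q(U)$ be the closed set of pairs with equal values of $G$. On $Q(U)\setminus V$, the line spanned by $G(z)-G(z')$ defines a map to $\mathbb{RP}^{w-1}$ that classifies the double cover. Hence $u^w=0$ there.

Put $\gamma=u^{d-1-w}\partial\alpha\in H_c^{2d-w}(Q(U))$. If $\gamma$ restricted to zero on $V$, it would be extended by zero from $Q(U)\setminus V$. Then $\Theta(\alpha)=u^w\gamma=0$, contradicting Claim 2. So $\dim_2V\ge2d-w$.

Finally, $V$ is a countable union of compact sets that lift homeomorphically to $W$. Fact 3(a) completes the proof. ∎

### D.2 Proof of Lemma 4

Among the families in $B$ that fix $I$ and have slope at least $s$, choose one, $Z$, of least size $n\le n_0$. Apply Lemma 3 to

$$G(z)=(g_i(z_p))_{i\in J,\,p\in[n]}\in\mathbb R^{wn}.$$

Since $\dim_2Z\ge sn>wn$, we obtain $\dim_2W\ge(2s-w)n$.

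For a proper subset $A\subsetneq[n]$ and pairs of disjoint closed rational balls $C_p,C_p'$ for $p\notin A$, consider

$$W'=\{(z,z')\in W:\ z_p=z'_p\text{ for }p\in A,\quad z_p\in C_p,\ z_p'\in C_p'\text{ for }p\notin A\}.$$

These countably many compact sets cover $W$. Fix one with $\dim_2W'\ge(2s-w)n$, and let $a=|A|$.

Let $Z'$ be the image of $W'$ under $(z,z')\mapsto(z_p,z'_p)_{p\notin A}$. Give $z_p$ the sign $\epsilon_p$ and $z_p'$ the sign $-\epsilon_p$. The projections of $Z'$ are pairwise disjoint, so $Z'$ is a family of size $2(n-a)$. Its measures are $\mu_z-\mu_{z'}$, whose pushforwards vanish in all channels of $I\cup J$.

It remains to bound the dimension lost with the cancelled points. On a fiber of $W'\to Z'$, only $(z_p)_{p\in A}$ varies. If $a\ge1$, the fiber is therefore a family of size $a<n$ that fixes $I$. By the choice of $n$, its dimension is less than $sa$. If $a=0$, the fiber is a point. By Fact 3(b) and $w<s$,

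$$\dim_2Z'\ge(2s-w)n-sa\ge(2s-w)(n-a).$$

So $Z'$ has slope at least $s-w/2$. ∎

### D.3 Proof of Lemma 5

There is no collision of size one, so $g_m$ is injective on each sheet. Hence every sheet has $\dim_2$ at most $k<e$.

The images under $g_m$ of two distinct sheets $F,F'$ share at most one point. Otherwise there are $x,y\in F$ and $x',y'\in F'$ with $g_m(x)=g_m(x')\ne g_m(y)=g_m(y')$. Then $\{\{x,y'\}\}$ and $\{\{x',y\}\}$ collide.

Remove from $K$ all relatively open subsets with $\dim_2$ less than $e$, and call the compact remainder $K'$. By Fact 3(a), the removed set has dimension less than $e$. So $K'$ is nonempty, and each of its nonempty relatively open subsets has dimension $e$.

If $B=K'$ does not satisfy the lemma, then some $g_m(F\cap K')$ contains a nonempty open set $O$. The set $K'\cap g_m^{-1}(O)$ has dimension $e$, and it still has dimension $e$ after $F$ is removed. Let $B$ be a compact subset of dimension $e$ of what remains. Then $B$ misses $F$, and $g_m(B)\subset g_m(F)$. So $g_m(F'\cap B)$ has at most one point for every sheet $F'$. ∎

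### D.4 Proof of Lemma 6

Suppose that there is no collision of size at most $2n$. Then an integer combination of point masses must vanish if it has total variation at most $4n$ and zero pushforward in every channel. Otherwise its positive and negative parts would collide.

Applied to $\mu_z-\mu_{z'}$, this shows that $z\mapsto(g_m(z_p))_p$ embeds $Z$ in $(\mathbb R^k)^n$. Since $\dim_2Z\ge kn$, the image contains a product $O_1\times\dots\times O_n$ of nonempty open sets. Write $z(v)$ for the preimage of a point $v$ of this product.

Fix $v^0$ in the product, and let $v^1$ differ from it only in the first entry. We show that $z_p(v^1)=z_p(v^0)$ for each $p\ge2$. Choose a new value in $O_p$, and let $v^2$ and $v^3$ be obtained from $v^0$ and $v^1$ by putting that value in the $p$-th entry. The measure

$$\mu_{z(v^0)}-\mu_{z(v^1)}-\mu_{z(v^2)}+\mu_{z(v^3)}$$

has zero pushforward in the fixed channels and in $g_m$. So it vanishes. Restricting it to $Z_p$ gives

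$$\delta_{z_p(v^0)}+\delta_{z_p(v^3)}=\delta_{z_p(v^1)}+\delta_{z_p(v^2)}.$$

The points $z_p(v^0)$ and $z_p(v^2)$ have different images under $g_m$. Hence $z_p(v^0)=z_p(v^1)$.

It follows that $\mu_{z(v^1)}-\mu_{z(v^0)}=\epsilon_1(\delta_{z_1(v^1)}-\delta_{z_1(v^0)})$. The family fixes $g_1,\dots,g_{m-1}$, so $z_1(v^1)$ lies in the sheet $F$ of $z_1(v^0)$. Letting the first entry of $v^1$ range over $O_1$, we find that $g_m(F\cap B)\supset O_1$. This contradicts the choice of $B$. ∎

## E Proof of Theorem 6

If $m<\lfloor2D/k\rfloor$, then $(m+1)k\le2D$. Theorem 5 gives a collision of size less than $4m\le8D/k$.

For the upper bound, let $m=\lceil2D/k\rceil$ and

$$g_i(y,t)=(\kappa_i(y),\,t+\sigma_i(y)),$$

where $\sigma_i$ and the $k-1$ components of $\kappa_i$ are random series on $\mathbb R^{D-1}$, all independent. Given a locked set, define $y^p$, $t_p$ and $\mathcal P_i$ as in Appendix B. Claim 1 holds with the same proof. In particular, $|\mathcal P_i|\le n/2$.

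Fix a pattern. The tuples $(y^p,t_p)_{p\in[n]}$ with distinct $y^p$ and $t_1=0$ form an open set of dimension $u=Dn-1$. Channel $i$ requires $\kappa_i$ to be constant on each class of $\mathcal P_i$, and it requires one equation (2) per class. These equations involve independent linear forms in the values of the random series, and their number is

$$(k-1)(n-|\mathcal P_i|)+|\mathcal P_i|=(k-1)n-(k-2)|\mathcal P_i|\ge kn/2.$$

In total $v\ge mkn/2\ge Dn>u$. By Lemma 1, almost surely none of the countably many patterns occurs. ∎

## F Supplementary Discussion

Theorem 6 of Tabaghi and Wang (2023) states that the encoder of Theorem 1 represents every continuous function on $\mathbb X_{\mathbb D,N}$. Its proof uses the identifier $l(x)=\sum_dx_d\log p_d$, where the $p_d$ are distinct primes. This identifier is injective on $\mathbb Q^D$.

**Example 1.** Let $D=N=3$, and describe a point by $v=(x_d\log p_d)_{d\in[3]}$. In these coordinates, put

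$$X=\{\{(1,0,-1),(0,-1,1),(-1,1,0)\}\},$$

$$X'=\{\{(-1,0,1),(0,1,-1),(1,-1,0)\}\}.$$

The identifier vanishes at all six points. Each $v_d$ takes the values $-1,0,1$ once on $X$ and once on $X'$. Hence $\Phi(X)=\Phi(X')$ although $X\ne X'$. Scaling and translating places this collision inside any $\mathbb D$.

Their argument extends the decoder from the image of the rational multisets, which is dense. The inverse of $\Phi$ is continuous on that image. The extension step needs it to be uniformly continuous, and rational approximations of $X$ and $X'$ show that it is not. Theorem 1 is unaffected. By Theorem 4, no other choice of a single identifier repairs the statement for $D\ge3$ and $N\ge4D$. By Corollary 1, one identifier per coordinate does, with the same latent dimension $2DN$.
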